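# The Exact Cost Exponent of Few-round Model Search in Ultrahigh-dimensional Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much computation variable selection needs when the number of covariates $p$ is superpolynomial, and possibly exponential, in the sample size $n$. The covariates are independent standard Gaussian. Of these, $k$ have equal absolute effects and explain a fixed fraction $h$ of the variance of the response. Put $n_*=2k\log p/h$ and $\lambda=\lim n_*/n$. Marginal screening succeeds if $\lambda<1$, while the maximum a-posteriori model remains consistent over an interval of values $\lambda>1$.

We determine the cost of selection on this whole interval for parallel searches with $o(\log p/\log n)$ rounds. One operation of such a search may compute any function of $n$ earlier results, or pick the best of any number of them. As $k\to\infty$, the least size of a consistent search is $\exp\{(\mathcal E+o(1))n/2\}$ for an explicit $\mathcal E>0$, which equals $\lambda-1-\log\lambda$ when $\lambda\le2$. Searches with a smaller exponent cannot even detect the signal. The lower bound uses no complexity conjecture. It also holds for large fixed $k$, with $\log p$ proportional to $n$, where it is a power of $p$ growing linearly in $k$. A two-stage algorithm that knows $k$ and $h$ approaches the exponent in a bounded number of rounds.

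*Key words:* Model selection consistency; Screening; Statistical-computational gap; Bounded-depth computation.

**AMS Subject Classifications:** 62J05; 62F07; 68Q17.

## 1. Introduction

In genetic association studies and similar applications, a response is regressed on far more covariates than there are subjects, and only a few covariates matter. Scoring one small model is easy. Scoring all models of size $k$ takes about $p^k$ evaluations. Every practical method therefore searches a small part of the model space, and one would like to know what is lost by doing so.

Frequentist shortcuts include sure independence screening (Fan and Lv, 2008), forward regression (Wang, 2009) and the LASSO. Suppose the covariates are independent Gaussian and $k$ equal effects explain a fraction $h$ of the variance. In the very sparse case, marginal screening and the LASSO need a sample size of about
$$n_*=\frac{2k\log p}{h}$$
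(Fletcher *et al.*, 2009; Wainwright, 2009). Exhaustive search needs only about $2k\log p/\log\{1/(1-h)\}$ (Jin *et al.*, 2011; Scarlett and Cevher, 2017; Reeves *et al.*, 2019).

In the Bayesian literature, Mukhopadhyay and Dutta (2024) allow $\log p$ to be proportional to $n$, with $k$ fixed. They screen by a few sweeps of swaps among models of a moderate size $d_n$, and then search the submodels of the result. Their screening uses the covariates jointly and has nearly linear cost in $p$. Their consistency theorems concern draws from restricted posterior distributions, and leave open when the swaps reach the models that these distributions favour. In their regime even exhaustive search is polynomial in $p$. This suggests a quantitative question: *which power of $p$ does the best joint search need?*

Several kinds of evidence indicate that selection is hard below $n_*$. Gamarnik and Zadik (2022) found an overlap gap in the least squares landscape below a constant multiple of $n_*$. Chen *et al.* (2024) studied low-temperature Markov chains. Bandeira *et al.* (2022) proved low-degree lower bounds for an associated testing problem. Hardness for worst-case designs is known under complexity conjectures (Zhang *et al.*, 2014; Gao and Aragam, 2025). There are also unconditional bounds on memory when observations are streamed (Steinhardt and Duchi, 2015; Garg *et al.*, 2026). None of these works determines the cost of the best joint search as a function of the sample size.

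In this paper we determine that cost for parallel searches with $o(\log p/\log n)$ rounds, in the Gaussian setting above with $\log n=o(\log p)$. The searches may use any score, prior or amount of local computation. For $k\to\infty$ we obtain matching exponents at every ratio $n_*/n$ strictly between the two thresholds. If in addition $n\ge n_*/2$, the optimal size is
$$\exp\left\{\tfrac12\left(n_*-n-n\log\frac{n_*}{n}\right)+o(n)\right\}.$$
This formula covers the entire gap when $h\le0.79$. It is attained by growing all well-fitting partial models. Far below $n_*$ that strategy is not optimal, and it is cheaper to merge two partial models. The lower bound also allows unequal effects and large fixed $k$.

The lower bound builds on the method of Rossman (2008) and Li *et al.* (2017) for bounded-depth circuits that detect subgraphs. Gamarnik *et al.* (2023) give a different route to circuit lower bounds in statistical problems. Rossman's method counts spurious copies of each part of a planted structure. Here these counts alone do not give the right exponent, because merging two partial models is itself a search for nearby vectors. Our main step is to determine the price of that merge inside an arbitrary few-round computation.

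Section 2 describes the model and the class of searches. Section 3 defines the exponent and the algorithm. Section 4 states the results, and Section 5 contains concluding remarks. All proofs are in Section A.

## 2. The regression setup and the class of searches

Consider the model
$$y=X\beta+\sigma e,\qquad e\sim N(0,I_n),\tag{1}$$
where $X$ is $n\times p$ with columns $x_1,\dots,x_p$. The true model $\gamma_c=\{j:\beta_j\ne0\}$ has $k$ elements, called active. We scale the response so that $\|\beta\|^2=h$ and $\sigma^2=1-h$.

For a set $\gamma$ of covariates with attached signs, let $s_\gamma$ be $\sqrt{h/k}$ times the sum of its signed columns. With equal absolute effects and the uniform prior on signed models of size $k$, the maximum a-posteriori (MAP) model minimizes $\|y-s_\gamma\|^2$.

We write $[k]=\{1,\dots,k\}$, $a_+=\max(a,0)$ and $\psi(x)=-\log(1-x)$. Limits are taken as $n\to\infty$.

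### 2.1. Search networks

A *search network* is a finite directed acyclic graph with one output node. Each node holds a real vector of arbitrary finite length. The response $y$ and the parameters of the problem are available everywhere. There are three kinds of nodes.

1. The $j$-th *input node* holds $(j,x_j)$.
2. A *local node* has at most $n$ incoming edges, and holds any measurable function of the incoming values.
3. A *selection node* has any number of ordered incoming edges. It copies the incoming value with the largest first coordinate, called the score. Ties go to the earliest edge.

The *size* is the number of edges. The *depth*, or number of rounds, is the length of the longest path. The whole network may be drawn at random, independently of the data. Unlimited local computation of this kind is familiar from the parallel machines of Beame and Håstad (1989).

A node can hold a model together with its columns. One step of forward regression, or one best-swap step, therefore uses $p$ local nodes and one selection node. Adding Gumbel noise to log scores turns this step into a draw proportional to the scores. Any refitting on screened covariates, including an exact posterior calculation, takes one local node. Exhaustive search has depth two.

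The $n$ best marginal scores can be collected in bounded depth. Wire the covariates at random to $n^3$ selection nodes. With probability at least $1-1/n$ the best $n$ reach different nodes, and three layers of local nodes gather them.

## 3. An optimal two-stage search

### 3.1. The exponent

Fix $h\in(0,1)$ and $1<\lambda<\lambda_h$, where $\lambda_h=\psi(h)/h$. With $\lambda=\lim n_*/n$, this is the gap between the two thresholds of Section 1. Define
$$F(u)=\lambda u-\psi(u),\qquad u_*=1-1/\lambda .$$
The function $F$ is concave, $F(0)=0>F(h)$, and its maximum $\lambda-1-\log\lambda$ is attained at $u_*<h$. Informally, a part of the true model that explains a variance $u\le u_*$ is hidden among $\exp\{nF(u)/2\}$ spurious models that fit equally well. A search has to get past $u_*$.

For $0\le\rho<1$ and $t=(t_1,t_2)$, let $Q=Q(t)=(t_1^2+t_2^2-2\rho t_1t_2)/(1-\rho^2)$. Then $Q\ge\max(t_1^2,t_2^2)$. Put
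$$J(f_1,f_2;\rho)=\min_{t:\,Q<1}\Big[\psi(Q)+\{f_1-\psi(t_1^2)\}_++\{f_2-\psi(t_2^2)\}_+\Big].\tag{2}$$

Consider triples with $0\le u_0\le u_i\le u_*$ for $i=1,2$, and $u_1+u_2-u_0\le h$. They describe two partial models that explain $u_1$ and $u_2$, with a common part that explains $u_0$. Set
$$w_i=u_i-u_0,\quad f_i=F(u_i)-F(u_0),\quad V_i=\frac{w_i(1-u_i)}{1-u_0},\quad \rho^2=\frac{w_1w_2}{(1-u_1)(1-u_2)}.\tag{3}$$
Here $1-\rho^2=(1-u_0)(1-u_1-u_2+u_0)/\{(1-u_1)(1-u_2)\}\ge1-h$. The cost of merging the two models is
$$K(u_0,u_1,u_2)=F(u_0)+J(f_1,f_2;\rho).$$
The exponent is the cost of the cheapest merge that reaches $u_*$:
$$\mathcal E=\mathcal E(\lambda,h)=\min\{K(u_0,u_1,u_2):u_1+u_2-u_0\ge u_*\}.\tag{4}$$

### 3.2. The algorithm

Suppose that the absolute effects are equal. Fix a large integer $M$, let $k\ge M$, and put $\eta=(k/n)^{1/4}$. Take a minimizer in (4), round $u_0,w_1,w_2$ down to multiples of $h/k$, and use the notation (3) for the rounded values. Let $t$ attain (2), with $t=0$ if $\rho=0$.

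Give each covariate an independent uniform colour in $[k]$ and an independent uniform sign. For $B\subseteq[k]$, a *$B$-tuple* consists of one signed covariate of each colour in $B$. Write $u_B=h|B|/k$. Choose disjoint colour sets $A_0,B_1,B_2$ with $u_{A_0}=u_0$ and $u_{B_i}=w_i$. We use two operations.

*Sieving with $(\tilde y,\tau)$.* Start from an array of nodes holding distinct $B$-tuples or blanks. Blank every tuple that fails the test
$$\|\tilde y-s_\gamma\|^2\le(1+\eta)n\tau^2 .\tag{5}$$
Wire each node, independently and uniformly, to one of
$$L=\exp\Big[\frac n2\big\{\lambda u_B-\log(1+u_B/\tau^2)\big\}_++o(n)\Big]\tag{6}$$
selection nodes. Each keeps one surviving tuple if it receives any. The $o(n)$ term is fixed in Lemma 5.

*Growing $B$-tuples from an $A$-tuple $\gamma_0$.* Add the colours of $B$ in at most $M$ batches, each of size at most $\lceil k/M\rceil$. At each batch, form all extensions of the stored tuples. Sieve them with $\tilde y=y-s_{\gamma_0}$ and $\tau^2=1-u_A-u_{B'}$, where $B'$ is the set of colours added so far. The expression in braces in (6) is then $F(u_A+u_{B'})-F(u_A)$.

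**Stage 1: Screening.**

1. *Common part.* Grow $A_0$-tuples from the empty tuple. Carry out the remaining steps separately for each stored tuple $\gamma_0$, with $r=y-s_{\gamma_0}$.
2. *Two arrays.* Grow an array of $B_1$-tuples and an array of $B_2$-tuples from $\gamma_0$.
3. *Splitting the response.* Skip this step if $t=0$. Otherwise define $\theta_l$ by $\psi(\theta_lQ)=l\psi(Q)/M$ for $0\le l\le M$. For each $l\ge1$, draw $N_0=\lceil\exp\{n\psi(Q)/(2M)+n^{2/3}\}\rceil$ independent vectors from $N(0,(\theta_l-\theta_{l-1})QI_n)$. For every sequence $(z_1,\dots,z_l)$ with one vector from each level, put
$$m_{il}=\frac{w_i\,r}{1-u_0}+(-1)^{i-1}t_i\sqrt{V_i/Q}\,(z_1+\dots+z_l),\qquad V_{il}=V_i(1-\theta_lt_i^2).$$
Obtain the $B_i$-array of this sequence by sieving that of $(z_1,\dots,z_{l-1})$ with
$$\tilde y=\frac{w_im_{il}}{w_i-V_{il}},\qquad \tau^2=\frac{w_iV_{il}}{w_i-V_{il}}.\tag{7}$$
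The expression in braces in (6) is now $f_i-\psi(\theta_lt_i^2)$.
4. *Completion.* For each final pair of arrays, form all unions of $\gamma_0$ with one tuple from each array. From each union separately, grow the remaining colours.

**Stage 2: Model selection.** Run Stage 1 in parallel for $\lceil n(2\mathrm e)^k\rceil$ independent choices of colours and signs. Return the completed model with the highest posterior probability.

**Remark 1:** Growing well-fitting partial models is related to Occam's window (Madigan and Raftery, 1994) and sequential decoding (Arikan, 1988). Random colouring is due to Alon *et al.* (1995). Step 3 adapts the locality-sensitive filters of Becker *et al.* (2016).

## 4. The cost of consistent selection

**Assumptions.** The constants $h\in(0,1)$ and $\lambda\in(1,\lambda_h)$ are free of $n$.

(A1) $\log n=o(\log p)$, $\log p=O(n)$ and $k=o(n)$.

(A2) The entries of $X$ are independent $N(0,1)$. The nonzero coefficients are nonrandom numbers placed at uniformly random distinct positions. The design, positions and errors are independent, $\|\beta\|^2=h$, and $\sigma^2=1-h$.

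(A3) $\max_j\beta_j^2\le(2+o(1))\log p/(\lambda n)$ and $\max_j\beta_j^2\le1-1/\lambda$.

(A4) Every nonzero $\beta_j^2$ equals $h/k$, and $n_*/n\to\lambda$.

Assumption (A1) includes $\log p\asymp n^a$ for every $0<a\le1$. Assumption (A3) keeps every effect below the marginal screening threshold. It follows from (A4) when $k\ge h\lambda/(\lambda-1)$.

### 4.1. Failure of all smaller searches

**Theorem 1:** Assume (A1)–(A3) and fix $\epsilon>0$. Consider any sequence of search networks of depth $o(\log p/\log n)$ and size at most $\exp\{n(\mathcal E-\epsilon)/2\}$. Let $X^0$ be obtained from $X$ by replacing the active columns with fresh standard Gaussian vectors. Then, with probability tending to one, the outputs on $(X,y)$ and $(X^0,y)$ are equal. In particular:

A. If the output is a model with at most $n$ covariates, then with probability tending to one it contains no active covariate.

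B. If the output is a test, then its rejection probabilities under (1) and under an independent response $y\sim N(0,I_n)$ differ by $o(1)$.

**Remark 2:** Under (A4), $\exp(n\mathcal E/2)=p^{(1+o(1))k\mathcal E/(h\lambda)}$. Thus, when $\log p$ is proportional to $n$, no fixed power of $p$ suffices for all fixed $k$. With $N$ sweeps and $d_n\le n$, the algorithm of Mukhopadhyay and Dutta (2024) has depth $O(Nd_n)$ and size $O(Nd_np)$. It therefore fails if $Nd_n=o(\log p/\log n)$ and $k>h\lambda/\mathcal E$, whatever prior is used. Parallel restarts do not help while their total size obeys the bound of Theorem 1. This does not contradict their theorems, which concern exact posterior draws under different assumptions.

### 4.2. Consistency of the two-stage search

**Theorem 2:** Assume (A1), (A2) and (A4). For every $\epsilon>0$ there is an $M=M(\epsilon,\lambda,h)$ with the following property. If $k\ge M$, the algorithm of Section 3.2 is a search network of depth $O(M)$, its size is at most $\exp\{n(\mathcal E+\epsilon)/2\}$ for large $n$, and it selects $\gamma_c$ with probability tending to one.

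The two theorems together give the main result.

**Corollary 1:** Assume (A1), (A2), (A4) and $k\to\infty$. Then $\mathcal E(\lambda,h)$ is the infimum of all $a$ for which networks of depth $o(\log p/\log n)$ and size at most $\exp(an/2)$ can select the true model consistently.

### 4.3. The value of the exponent

**Theorem 3:** Let $1<\lambda<\lambda_h$.

A. $(\lambda-1-\log\lambda)/2\le\mathcal E\le\lambda-1-\log\lambda$.

B. If $\lambda\le2$, then $\mathcal E=\lambda-1-\log\lambda$.

C. If $\lambda\ge2$, then $\lambda/2-1.2\le\mathcal E\le\lambda/2$.

Since $\lambda_h<2$ for $h\le0.79$, part B then covers the whole gap. Its minimizer $u_0=u_1=u_2=u_*$ involves no merging. For $\lambda\ge6$, part C shows that merging is strictly better. As $\lambda\to\infty$, the cost becomes $p^{(1/2+o(1))k}$, the square root of that of exhaustive search.

**Remark 3:** The order of the depth bound cannot be improved. A tree of local nodes of depth $\lceil\log p/\log n\rceil$ and size $O(p)$ gathers the whole design in one node, which can then compute the MAP model.

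**Remark 4:** The boundary $\lambda=1$ is also sharp. Suppose (A4) holds with $\lambda<1$. The statistics $|x_j'y|/\|y\|$ are then $(1+o_P(1))\sqrt{2\log p/\lambda}$ uniformly over active covariates. They are at most $\sqrt{2\log p}$ for all other covariates, with probability tending to one. So bounded depth and size $O(p)$ suffice.

## 5. Concluding remarks

For independent Gaussian covariates and a growing number of equal effects, few-round model search has a sharp transition at $n_*$. Above it, marginal screening succeeds at linear cost. Below it, joint search can still succeed down to the statistical limit, but its size must be exponential in $n$, at the rate (4).

The lower bound does not cover all polynomial-time algorithms. It excludes long sequential runs of a Markov chain, and algebraic methods that combine all columns exactly, such as fast matrix multiplication. The matching algorithm uses equal absolute effects and known $k$ and $h$. For fixed $k$, the exponents agree only up to an error that vanishes as $k$ grows. The exact exponents for small $k$, for general effect profiles and for correlated covariates remain open.

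## A. ANNEXURE

All $o(\cdot)$ terms are uniform over the nodes and index sets under discussion. Let $j_1,\dots,j_k$ be the active positions and put $b_l=|\beta_{j_l}|$ and $v_l=\operatorname{sign}(\beta_{j_l})x_{j_l}$. For $A\subseteq[k]$, write
$$v_A=(v_l)_{l\in A},\qquad s_A=\sum_{l\in A}b_lv_l,\qquad u_A=\sum_{l\in A}b_l^2 .$$
We use three standard Gaussian facts.

**(G1)** Take at most $k+1$ independent standard Gaussian vectors in $\mathbb R^n$. With probability tending to one, every linear combination of them has squared norm within a factor $1\pm\eta$ of its expectation. This follows from the usual singular value bounds, since $k=o(n)$. For $v_1,\dots,v_k,e$, call this event $\mathcal T$.

**(G2)** Let $A_0,B_1,B_2$ be disjoint, with $u_{A_0}=u_0$ and $u_{B_i}=w_i>0$. With the notation (3), put
$$r=y-s_{A_0},\qquad \xi_i=(-1)^{i-1}V_i^{-1/2}\Big(s_{B_i}-\frac{w_i\,r}{1-u_0}\Big).$$
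Computing covariances shows that $\xi_1,\xi_2$ are standard Gaussian vectors with coordinatewise correlation $\rho$, jointly independent of $(y,v_{A_0})$. The two families $(v_l-b_ls_{B_i}/w_i)_{l\in B_i}$, $i=1,2$, and the collection $(y,v_{A_0},\xi_1,\xi_2)$ are mutually independent.

**(G3)** Let $s\sim N(0,wI_n)$, and fix $r\in\mathbb R^n$ and $\tau>0$. Markov's inequality applied to $\exp\{-\|r-s\|^2/(2\tau^2)\}$ gives
$$P(\|r-s\|^2\le x)\le(1+w/\tau^2)^{-n/2}\exp\Big\{\frac{x}{2\tau^2}-\frac{\|r\|^2}{2(\tau^2+w)}\Big\}.$$

### A.1. Auxiliary results

A *decision list* of width $w$ on a Boolean cube is an ordered list of labelled conjunctions, each of at most $w$ literals. Its value is the label of the first satisfied conjunction.

**Lemma 1 (Switching lemma):** There is an absolute constant $c_0\ge1$ with the following property. Leave each coordinate free independently with probability $q$, and fix the others uniformly at random. For every integer $H\ge1$, a decision list of width $w$ is then computed by a decision tree of height at most $H$, except with probability at most $(c_0qw)^H$.

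This is the lemma of Håstad (1986) in its canonical-tree form; see Beame (1994) and Thapen (2022). The canonical tree repeatedly reads the free variables of the first conjunction not yet falsified, and stops when that conjunction is satisfied. It therefore computes the list.

Fix a base matrix and a replacement for each column in a set $S$ of positions. For $D\subseteq S$, let $g(D)$ be the value of a node $g$ when the columns in $D$ are replaced. Say that $g$ *sees* $S$ if, for some value $z$,
$$\sum_{D\subseteq S}(-1)^{|S\setminus D|}\,\mathbb I\{g(D)=z\}\ne0 .\tag{8}$$
The left side is the coefficient of the monomial indexed by $S$ in the multilinear polynomial representing $D\mapsto\mathbb I\{g(D)=z\}$.

The next lemma extends to search networks a bound on higher-order influences that is known for Boolean circuits (see Tal, 2017).

**Lemma 2:** Assume (A1), and fix $y$ and a deterministic network of size $\exp\{O(n)\}$ and depth $R=o(\log p/\log n)$. Some input nodes may be replaced by constants. Let the base matrix $X^0$ and the matrix $X^1$ of replacements be independent and standard Gaussian. If $N_a$ is the number of sets of size $a$ seen by a given node, then
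$$(EN_a^n)^{1/n}\le p^{o(1)a}\qquad\text{uniformly in }1\le a\le k .$$

**Proof:** Draw two independent Gaussian columns at each position, and an independent uniform $\zeta\in\{0,1\}^p$. Let $\zeta_j$ choose which column at position $j$ belongs to $X^0$; the other belongs to $X^1$. Given the pairs of columns, each node is a function on $\{0,1\}^p$, and replacing columns means flipping coordinates of $\zeta$.

Put $H=n^4$ and $q=1/(2c_0nH)$. Apply $R$ successive restrictions. In each, a free coordinate stays free with probability $q$ and is otherwise fixed at $\zeta_j$.

Suppose that after $l-1$ restrictions all nodes of depth less than $l$ have trees of height at most $H$. This holds for $l=1$. A local node of depth $l$ then has a tree of height at most $nH$, whose leaves form a decision list. A selection node is also a decision list: order the leaves of all incoming trees by decreasing score, breaking ties by edge order. By Lemma 1, the next restriction reduces either kind of node to height $H$, except with probability $2^{-H}$. Hence all nodes end with such trees, except with probability $\exp\{O(n)\}2^{-H}\le p^{-kn}$.

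Consider such a tree and a set $S$ of $a$ free coordinates that it sees. The indicator of some leaf has a nonzero alternating sum over $S$. So the path to that leaf queries all of $S$, and disagrees with $\zeta$ only inside $S$. A path is determined by the depths at which it disagrees with $\zeta$. There are thus at most $(H+1)^a$ such paths, and at most $H^a$ choices of $S$ on each.

The final free set is independent of $(X^0,X^1)$. It contains any given $n$ sets of size $a$ with probability at least $q^{Ran}$. Counting $n$-tuples of seen sets inside it gives
$$q^{Ran}EN_a^n\le(H+1)^{2an}+p^{an}p^{-kn}.$$
The claim follows because $q^{-R}=\exp\{O(R\log n)\}=p^{o(1)}$ and $H=p^{o(1)}$. □

For the next two lemmas, define
$$\Delta(t,r)=(1-t_1^2)(1-t_2^2)-(r-t_1t_2)^2 .$$
This is the determinant of the correlation matrix with off-diagonal entries $t_1,t_2,r$. It satisfies $\Delta(t,\rho)=(1-\rho^2)(1-Q)$.

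**Lemma 3:** Let $f_1,f_2\ge0$ and $0\le\rho<1$.

(a) The minimum in (2) is attained. The function $J$ is continuous and 1-Lipschitz in each $f_i$, and $\max(f_1,f_2)\le J\le f_1+f_2$.

(b) If $Q<1$, then $\psi(\theta Q)-\psi(\theta t_i^2)$ is nondecreasing in $\theta\in[0,1]$.

(c) $J(f_1+x,f_2+x;\rho)\ge J(f_1,f_2;\rho)+x$ for $x\ge0$.

(d) If $r\ge\rho$, $|t_i|<1$ and $\psi(t_i^2)\ge f_i$ for $i=1,2$, then $\Delta(t,r)\le(1-\rho^2)\exp(-J)$.

(e) If $a_1,a_2\in(0,1]$ and $(1/a_1-1)(1/a_2-1)\ge\rho^2$, then $J\ge a_1f_1+a_2f_2$.

**Proof:** Let $\Sigma$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$, so that $Q=t'\Sigma^{-1}t$.

(a) The bounds follow from $Q\ge t_i^2$ and from the choice $t=0$. The Lipschitz property is clear. For bounded $f_i$ we may write $t=\Sigma^{1/2}s$ and restrict $s$ to a fixed closed disc of radius less than one. The objective is jointly continuous there, which gives the other claims.

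(b) The derivative is $Q/(1-\theta Q)-t_i^2/(1-\theta t_i^2)\ge0$.

(c) Let $t$ be optimal for $(f_1+x,f_2+x)$. If $\psi(Q)\ge x$, choose $\theta$ with $\psi(\theta Q)=\psi(Q)-x$. By (b), $\psi(\theta t_i^2)\ge\psi(t_i^2)-x$, so using $\sqrt\theta\,t$ in (2) proves the claim. If $\psi(Q)<x$, the optimal value is
$$\psi(Q)+\sum_i\{f_i+x-\psi(t_i^2)\}\ge f_1+f_2+x .$$

(d) If $t_1t_2\le\rho$, then $\Delta(t,r)\le(1-\rho^2)(1-Q)$, and either $Q\ge1$ or $J\le\psi(Q)$. If $t_1t_2>\rho$, use the point $(\rho/t_2,t_2)$ in (2). Since $|\rho/t_2|<|t_1|$, this gives $J\le\psi(t_1^2)+\psi(t_2^2)+\log(1-\rho^2)$. Now use $\Delta(t,r)\le(1-t_1^2)(1-t_2^2)$.

(e) The condition says $\Sigma\le\operatorname{diag}(1/a_1,1/a_2)$, so $Q\ge a_1t_1^2+a_2t_2^2$. Since $Q\ge t_i^2$, we get $Q^m\ge a_1t_1^{2m}+a_2t_2^{2m}$ for every $m\ge1$. The power series of $\psi$ gives $\psi(Q)\ge\sum_ia_i\psi(t_i^2)$. Substitute this in (2). □

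The rearrangement inequality in the next proof was used by Kirshanova and Laarhoven (2021) to show that spherical caps are optimal filters.

**Lemma 4:** Let $\omega_1,\omega_2$ be independent and uniform on the unit sphere of $\mathbb R^n$. Let $\phi_i$ take values in $[0,1]$, with $E\phi_i(\omega_i)\le\exp(-nf_i/2)$. Let $\delta_n\ge0$ tend to zero. Then, uniformly over bounded $f_i\ge0$ and $0\le\rho\le\sqrt h$,
$$E\big[\phi_1(\omega_1)\phi_2(\omega_2)\,\mathbb I\{\omega_1'\omega_2\ge\rho-\delta_n\}\big]\le(1-\rho^2)^{n/2}\exp\{-nJ(f_1,f_2;\rho)/2+o(n)\}.$$

**Proof:** If $\rho\le\delta_n$, drop the indicator and use $J\le f_1+f_2$. Otherwise, by uniform continuity of $J$, it is enough to treat $\delta_n=0$.

First let the $\phi_i$ be indicators of sets. Baernstein and Taylor (1976) proved that, for bounded nondecreasing $G$, the quantity $E[\phi_1(\omega_1)\phi_2(\omega_2)G(\omega_1'\omega_2)]$ does not decrease when the two sets are replaced by caps of the same measures with a common pole $z$. So assume that they are such caps.

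For $a\ge0$ and large $n$, the cap $\{\omega'z\ge a\}$ has measure at least
$$\int_a^1s(1-s^2)^{(n-3)/2}ds\ge n^{-1}(1-a^2)^{n/2}.$$
For $a<0$ its measure exceeds $1/2$. In either case, on the $i$-th cap $t_i=\omega_i'z$ satisfies $\psi(t_i^2)\ge(f_i-2n^{-1}\log n)_+$.

The joint density of $(t_1,t_2,\omega_1'\omega_2)$ is the null density of a $3\times3$ sample correlation matrix, namely $O(n^{3/2})\Delta^{(n-4)/2}$. Parts (a) and (d) of Lemma 3 now give the bound.

In general, write $\phi_i=\int_0^1\mathbb I\{\phi_i>s\}ds$. The level set has measure at most $\exp\{-n(f_i-x_i(s))/2\}$, where $x_i(s)=\min\{f_i,-2n^{-1}\log s\}$. Apply the indicator case and the Lipschitz property of $J$. Integration costs only the factors $\int_0^1\exp\{nx_i(s)/2\}ds=1+nf_i/2$. □

Call a choice of colours and signs *good* if the active covariates get distinct colours and their correct signs. In that case we index them by colour, and each $B\subseteq[k]$ has one true $B$-tuple.

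**Lemma 5:** Assume (A1), (A2) and (A4), and fix a good choice. Suppose that $\tilde y-s_B\sim N(0,\tau^2I_n)$ is independent of $v_B$, and that $(\tilde y,v_B)$ is independent of the inactive columns. For a suitable deterministic $o(n)$ term in (6), the following holds with probability tending to one: the true $B$-tuple passes (5), and at most $L/n$ of all $B$-tuples pass.

**Proof:** Apply (G1) to $v_B$ and $(\tilde y-s_B)/\tau$. On that event the true tuple passes, and
$$\|\tilde y-s_{B\setminus D}\|^2\ge(1-\eta)n(\tau^2+u_D)\qquad\text{for all }D\subseteq B .$$
At most $p^{|D|}=\exp\{n\lambda u_D/2+o(n)\}$ tuples are inactive exactly at the colours in $D$. By (G3), each passes with conditional probability at most $\exp(\eta n)(1+u_D/\tau^2)^{-n/2}$. The convex function $\lambda x-\log(1+x/\tau^2)$ is largest on $[0,u_B]$ at an endpoint. Sum over the $\exp\{o(n)\}$ sets $D$ and use Markov's inequality. □

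The next result is essentially known (see the references in Section 1). We prove the version needed here.

**Lemma 6:** Under (A1), (A2) and (A4), the true signed model is the unique MAP model with probability tending to one.

**Proof:** Work on $\mathcal T\cap\{\max_l|e'v_l|\le3\sqrt{n\log n}\}$, whose probability tends to one. A competitor omits $m$ active covariates, reverses $d$ signs and includes $m$ inactive covariates. Let $r$ be $y$ minus the active part of its fit. Since $k\log n=o(n)$,
$$\|r\|^2\ge\sigma^2\|e\|^2+(1-o(1))\,nh(m+4d)/k .$$
So competitors with $m=0$ lose.

For $m\ge1$ put $w=mh/k$. By (G3) with $\tau=\sigma$, a given competitor fits at least as well as the truth with conditional probability at most
$$(1+w/\sigma^2)^{-n/2}\exp\{o(nw)-nhd/k\}.$$
There are at most $(2pk)^mk^d$ such competitors. By convexity, $\lambda w-\log(1+w/\sigma^2)\le wF(h)/h<0$. Also $nh/k\asymp\log p$ and $k=p^{o(1)}$. The total contribution of $(m,d)$ is therefore at most $p^{-c(m+d)}$ for some $c>0$. The sum of these bounds tends to zero. □

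### A.2. Main results

#### A.2.1. Proof of Theorem 1

**Proof:** Condition on the randomness of the network. The matrix $X^0$ is standard Gaussian and independent of $y$, the positions and $v_1,\dots,v_k$. Use it as the base matrix in (8), with the active columns as replacements. Say that a node sees $A\subseteq[k]$ if it sees $\{j_l:l\in A\}$. This event depends only on $X^0$, $y$ and $(j_l,v_l)_{l\in A}$.

If the output node sees no nonempty set, its polynomials are constant, so its values on $X$ and $X^0$ agree. We show that this has probability tending to one.

Call $A$ *small* if $u_A\le u_*$, and *large* otherwise. By (A3), singletons are small and
$$n\lambda u_A/2\le(1+o(1))|A|\log p .\tag{9}$$
The density of $v_A$ given $y$, relative to the standard Gaussian law, is
$$\Lambda_A=\exp\Big\{\frac n2\psi(u_A)+\frac{\|y\|^2}2-\frac{\|y-s_A\|^2}{2(1-u_A)}\Big\}.$$
If $v_A$ were independent of $y$, a given node would see $A$ with probability $EN_{|A|}/\binom p{|A|}$. Lemma 2 and a change of measure therefore give, for every $\ell>0$,
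$$P(\text{the node sees }A,\ \Lambda_A\le\ell)\le\ell\,p^{-(1-o(1))|A|}.\tag{10}$$

**Step 1: The output sees no small nonempty set.** Let $\kappa=\log\lambda/(\lambda-1)<1$ and $\delta=(1-\kappa)/2$. For small $A$, convexity gives $\psi(u_A)\le\kappa\lambda u_A$. By (9),
$$n\psi(u_A)/2\le(\kappa+o(1))|A|\log p .$$

Factoring the difference of squares shows that $\log\Lambda_A-n\psi(u_A)/2$ is a sum of $n$ independent copies of $\sqrt{u_A}\,ZZ'$, with $Z,Z'$ independent $N(0,1)$. Its moment generating function at $\theta=\delta/4$ is $(1-\theta^2u_A)^{-n/2}\le\exp(n\theta^2u_A)$. Since $nu_A\le2|A|\log p$ for large $n$, the sum exceeds $\delta|A|\log p$ with probability at most $p^{-\delta^2|A|/8}$.

By (10), the output sees $A$ with probability at most $p^{-\delta^2|A|/8}+p^{-(\delta-o(1))|A|}$. There are at most $k^a=p^{o(1)a}$ sets of size $a$, so the sum over small nonempty sets tends to zero.

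**Step 2: A large set requires a merge.** For a node with incoming nodes $g_1,\dots,g_m$, define prefix nodes $G_1,\dots,G_m$. For a local node let $G_l=(g_1,\dots,g_l)$. For a selection node let $G_l$ select among $g_1,\dots,g_l$. Then $G_1=g_1$, each later $G_l$ is a function of $(G_{l-1},g_l)$, and the original node is a function of $G_m$. The number of these binary steps is at most the size of the network. Adjoining one prefix node at most doubles the size and does not increase the depth, so Lemma 2 and (10) apply to prefix nodes.

Suppose $G$ is a function of $(g',g'')$. On the finite cube of replacements, $\mathbb I\{G=z\}$ is a sum of products $\mathbb I\{g'=z'\}\mathbb I\{g''=z''\}$. Multiplying monomials takes unions of their index sets. Hence every set seen by $G$ is the union of a set seen by $g'$ and a set seen by $g''$. Likewise, a function of one node sees no new set.

Input nodes see only sets of size at most one. So if any node sees a large set, consider the first one to do so in a topological order. It is a binary step whose two arguments see small sets $A_1,A_2$ with $A_1\cup A_2$ large.

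**Step 3: The probability of a merge.** Fix two nodes $g_1,g_2$, possibly prefix nodes, and small sets $A_1,A_2$ with large union. We prove
$$P(g_1\text{ sees }A_1,\ g_2\text{ sees }A_2,\ \mathcal T)\le\exp\{-n\mathcal E/2+o(n)\}.\tag{11}$$
Put $A_0=A_1\cap A_2$, $B_i=A_i\setminus A_0$ and $u_i=u_{A_i}$. Both $B_i$ are nonempty, and $(u_0,u_1,u_2)$ is feasible in (4).

Let $E_i$ be the event that $g_i$ sees $A_i$ and that $|\log\Lambda_A-n\psi(u_A)/2|\le\eta n$ for $A=A_0$ and $A=A_i$. These inequalities hold on $\mathcal T$. Let $\mathcal F$ be generated by $X^0$, $y$ and $(j_l,v_l)_{l\in A_0}$, and put $Z_i=P(E_i\mid\mathcal F)$. By (9) and (10),
$$EZ_i\le\exp\{-nF(u_i)/2+o(n)\}.\tag{12}$$

We also need a high moment. Split the sum (8) according to the replacements made in $A_0$. If $g_i$ sees $A_i$, then for some $D\subseteq A_0$ the node $g_{i,D}$ sees $B_i$, where $g_{i,D}$ has the inputs $j_l$, $l\in D$, frozen at their active values.

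Let $\pi_i$ be the probability, given $\mathcal F$, that $g_i$ sees $A_i$ when $v_{B_i}$ is replaced by independent standard Gaussian vectors. Then
$$\pi_i\le\binom{p-k}{|B_i|}^{-1}\sum_{D\subseteq A_0}E\{N_{|B_i|}(g_{i,D})\mid\mathcal F\}.$$
Apply Lemma 2 conditionally on $y$ and $(j_l,v_l)_{l\in A_0}$. The inequalities of Jensen and Minkowski give $(E\pi_i^n)^{1/n}\le2^kp^{-(1-o(1))|B_i|}$.

The true conditional density of $v_{B_i}$ is $\Lambda_{A_i}/\Lambda_{A_0}$. Hence $Z_i\le\pi_i\exp[n\{\psi(u_i)-\psi(u_0)\}/2+2\eta n]$. With (9) applied to $B_i$, this gives
$$(EZ_i^n)^{1/n}\le\exp\{-nf_i/2+o(n)\}.\tag{13}$$
By (12) and (13), there is a positive sequence $\delta_n\to0$ such that $Z=\max_iZ_i\exp\{n(f_i-\delta_n)/2\}$ satisfies
$$EZ\le\exp\{-nF(u_0)/2\},\qquad P(Z>1)\le EZ^n\le\exp(-\lambda n).\tag{14}$$

Now use (G2), and put $\phi_i(\xi_i)=P(E_i\mid\mathcal F,\xi_i)$. Given $(\mathcal F,\xi_1,\xi_2)$, the families $v_{B_1}$ and $v_{B_2}$ are independent, and the law of $v_{B_i}$ involves only $(\mathcal F,\xi_i)$. Their positions are independent except for being disjoint. As $k^2=o(p)$, this restriction costs at most a factor two.

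On $\mathcal T$, we have $\|\xi_i\|^2/n=1+O(\eta)$ and $\xi_1'\xi_2/n=\rho+O(\eta)$. At such pairs the joint density of $(\xi_1,\xi_2)$ is at most $(1-\rho^2)^{-n/2}\exp\{O(\eta n)\}$ times the product of its marginals. Therefore
$$P(E_1\cap E_2\cap\mathcal T\mid\mathcal F)\le(1-\rho^2)^{-n/2}\exp\{o(n)\}\,E_\otimes\big[\phi_1(\xi_1)\phi_2(\xi_2)\,\mathbb I\{\cos(\xi_1,\xi_2)\ge\rho-O(\eta)\}\big],$$
where $E_\otimes$ treats $\xi_1,\xi_2$ as independent.

On $\{Z\le1\}$ put $x=\min\{\lambda,-2n^{-1}\log Z\}$. Average $\exp(-n\delta_n/2)\phi_i$ over the radius of $\xi_i$. This gives a function on the sphere with values in $[0,1]$ and mean at most $\exp\{-n(f_i+x)/2\}$. By Lemma 4 and Lemma 3(c), the last display is at most
$$\exp\{-nJ(f_1,f_2;\rho)/2+o(n)\}\,\{Z+\exp(-\lambda n/2)\}.$$
Take expectations and use (14) with $F(u_0)\le\lambda$. The result is at most
$$\exp\{-nK(u_0,u_1,u_2)/2+o(n)\}+\exp(-\lambda n).$$
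Since $K\ge\mathcal E$ and $\mathcal E\le K(u_*,u_*,u_*)=F(u_*)\le\lambda$, this proves (11).

**Step 4: Conclusion.** Sum (11) over at most $\exp\{n(\mathcal E-\epsilon)/2\}$ binary steps and $4^k=\exp\{o(n)\}$ pairs of sets. Since $P(\mathcal T)\to1$, with probability tending to one no node sees a large set. Together with Step 1, this proves equality of the outputs.

The output on $(X^0,y)$ is independent of $\gamma_c$. If it has at most $n$ covariates, it meets $\gamma_c$ with probability at most $nk/p\to0$. This gives part A. Part B follows because $(X^0,y)$ has the stated null law. □

#### A.2.2. Proof of Theorem 2

**Proof:** **[Size and depth.]** The depth is $O(M)$ by construction, and local nodes have at most $k+3\le n$ incoming edges. By continuity of $K$, the rounded triple satisfies $K\le\mathcal E+\epsilon/2$ when $M$ is large. It also satisfies $u_i\le u_*$ and $u:=u_1+u_2-u_0\ge u_*-3/M$.

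Forming the extensions for one batch multiplies an array size by at most $p^{2k/M}=\exp\{O(n/M)\}$. Passing to the next level in step 3 multiplies the number of arrays by $N_0=\exp\{O(n/M)\}$. The constants depend only on $\lambda$. It remains to count stored tuples, which we do up to factors $\exp\{o(n)\}$.

Since $F$ increases on $[0,u_*]$, steps 1 and 2 store at most $\exp\{n\max_iF(u_i)/2\}$ tuples. This is at most $\exp(nK/2)$ by Lemma 3(a).

At level $l$ of step 3, the number of stored $B_i$-tuples is at most
$$\exp\Big(\frac n2\Big[F(u_0)+\psi(\theta_lQ)+\{f_i-\psi(\theta_lt_i^2)\}_+\Big]\Big).$$
By Lemma 3(b) this is largest at $l=M$, where it is at most $\exp(nK/2)$.

By (2), step 4 forms $\exp(nK/2)$ unions. Completing each one costs $\exp\{O(n/M)\}$, because $F(u')-F(u)\le3\lambda/M$ for all $u'\ge u$.

Stage 2 adds a factor $\exp\{o(n)\}$. The total size is $\exp\{nK/2+O(n/M)+o(n)\}$, which meets the stated bound for large $M$.

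**[Consistency.]** A choice of colours and signs is good with probability $k!/(2k)^k\ge(2\mathrm e)^{-k}$. So some copy is good with probability tending to one. Fix the first such copy; this choice does not involve the column values.

If Lemma 5 applies to a sieve, and its input contains the true tuple, then its output does so with probability tending to one. Indeed, the random wiring is independent of the input, so the probability of colliding with another survivor is at most $1/n$. We follow the true tuples through $O(M)$ sieves.

In steps 1, 2 and 4, growth from a true tuple has $\tilde y-s_{B'}=y-s_{A\cup B'}$. This vector is independent of $v_{B'}$ and has variance $\tau^2$, so Lemma 5 applies.

For step 3, take the true $\gamma_0$ and the vectors $\xi_1,\xi_2$ from (G2). With $\Sigma$ as in the proof of Lemma 3, put
$$\xi=Q^{-1/2}\sum_i(\Sigma^{-1}t)_i\,\xi_i .$$
This is standard Gaussian and independent of $r$, and it has correlation $t_i/\sqrt Q$ with $\xi_i$. Using an independent Brownian bridge, construct a standard Brownian motion $W$ in $\mathbb R^n$ with $W(1)=\xi$. Define ideal vectors $z_l^*=W(\theta_lQ)-W(\theta_{l-1}Q)$.

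For these vectors, $m_{il}$ is the conditional mean of $s_{B_i}$ given $r$ and $W(\theta_lQ)$, and $V_{il}$ is its conditional variance per coordinate. Thus, per coordinate,
$$\operatorname{Var}(m_{il})=\operatorname{Cov}(m_{il},s_{B_i})=w_i-V_{il}.$$
It follows that $\tilde y-s_{B_i}$ in (7) is uncorrelated with $s_{B_i}$ and has variance $\tau^2$. By (G2) it is independent of $v_{B_i}$. So Lemma 5 applies along the ideal sequence.

Finally we couple the ideal sequence with one of the stored sequences. Let $D_l$ be the density of $z_l^*$ given $(\xi,z_1^*,\dots,z_{l-1}^*)$, relative to its marginal law. The ratio of the conditional to the marginal variance is $(1-\theta_lQ)/(1-\theta_{l-1}Q)$. Hence
$$\log D_l(z_l^*)=n\psi(Q)/(2M)+O_P(\sqrt n).$$

Put $L_0=\exp\{n\psi(Q)/(2M)+n^{2/3}/2\}$. For the analysis only, accept each stored vector $z$ at level $l$ independently with probability $\min\{1,D_l(z)/L_0\}$. The conditional acceptance probability is $(1-\alpha)/L_0$, where $\alpha$ is at most the conditional probability that $D_l(z_l^*)>L_0$. So $\alpha\to0$ in probability. Since $N_0/L_0\to\infty$, some vector is accepted with probability tending to one. The law of the first accepted vector is within $\alpha$ in total variation of the conditional law of $z_l^*$.

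Repeating this for $l=1,\dots,M$ gives a coupling in which the ideal sequence is a stored sequence with probability tending to one. The coupling uses neither the inactive columns nor the wiring.

Thus the true signed model is among the completed models with probability tending to one. By Lemma 6, Stage 2 selects it. □

#### A.2.3. Proof of Theorem 3

**Proof:** **[Part A.]** The triple $(u_*,u_*,u_*)$ gives $\mathcal E\le F(u_*)$. Every feasible triple has $\max(u_1,u_2)\ge u_*/2$. By Lemma 3(a) and concavity,
$$\mathcal E\ge F(u_*/2)\ge F(u_*)/2 .\tag{15}$$

**[Part B.]** Fix a feasible triple. Put $\lambda'=\lambda(1-u_0)\in[1,2]$, $x_i=w_i/(1-u_0)$, $x_*=1-1/\lambda'\le1/2$ and $G(x)=\lambda'x-\psi(x)$. Then $x_i\le x_*\le x_1+x_2$, and
$$f_i=G(x_i),\qquad F(u_*)-F(u_0)=G(x_*),\qquad\rho^2=\frac{x_1x_2}{(1-x_1)(1-x_2)}.$$
By Lemma 3(e),
$$J\ge H(x_1,x_2):=(1-x_2)G(x_1)+(1-x_1)G(x_2).$$
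It suffices to prove $H\ge G(x_*)$. Since $H$ is concave in each variable, we need only consider $x_2=x_*$ and $x_2=x_*-x_1$.

In the first case the minimum over $x_1$ is at $0$ or $x_*$. The values there are $G(x_*)$ and $2(1-x_*)G(x_*)\ge G(x_*)$.

In the second case $G(x_*)=G(x_1)+G(x_2)-\psi(\rho^2)$. We have $\psi(\rho^2)\ge x_1x_2(1-x_*/2)^{-2}$, $G(x)\le(\lambda'-1)x-x^2/2$ and $\lambda'-1\le2x_*$. Hence
$$H-G(x_*)=\psi(\rho^2)-x_2G(x_1)-x_1G(x_2)\ge x_1x_2\big\{(1-x_*/2)^{-2}-7x_*/2\big\}.$$
This is nonnegative, because $x(1-x/2)^2\le9/32<2/7$ on $[0,1/2]$.

**[Part C.]** By (15), $\mathcal E\ge(\lambda-1)/2-\log2\ge\lambda/2-1.2$.

For the upper bound let $u=1-\exp(-\lambda/2)$. Then $u/2\le u_*\le u$. Also $u\le h$, since $\psi(h)>\lambda h\ge\lambda/2$. So $(0,u/2,u/2)$ is feasible, with $\rho=u/(2-u)$. Take $t_1=t_2=\sqrt\rho$. Then $Q=u$ and
$$f_i-\psi(t_i^2)=\lambda u/2-\psi(u)\le0 .$$
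Therefore $\mathcal E\le\psi(u)=\lambda/2$. □
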